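# Optimality and Non-obvious Manipulability in Additively Separable Group Activity Selection: A Classification of the Non-negative Domains Containing Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *additively separable Group Activity Selection Problem* (AS-GASP), agents declare preferences for activities from a set $\mathcal P$ and weights for each other from a set $\mathcal W$. Fomenko and Varricchio proved that welfare-maximizing mechanisms are *non-obviously manipulable* (NOM) when these sets consist of all reals or all non-negative reals. They conjectured that some optimal mechanism is NOM when both sets are $\{0,1\}$.

We prove the conjecture and classify all pairs of non-negative sets containing $0$. An optimal NOM mechanism exists for every number of agents and activities exactly in three cases: one set is $\{0\}$; both sets are unbounded; or $\mathcal W=\{0,\beta\}$ and $\mathcal P\subseteq\{0,\beta,2\beta\}$ for some $\beta>0$. Every optimal mechanism is NOM exactly in the first two cases. In all three cases, and in the unbounded domains with negative values defined below, any deterministic algorithm can be made NOM with polynomial overhead and no loss of welfare. In the three non-negative cases this gives a polynomial-time NOM mechanism with ratio $4-2\sqrt2<1.172$. The previous ratio for non-negative reals and $m\ge3$ activities was $2-1/m$.

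## 1 Introduction

The *Group Activity Selection Problem* [3] asks how to distribute agents over activities when each agent cares both about what she does and about whom she does it with. In its additively separable version [2], her utility is her preference for her activity plus her weights for its other participants. A planner who wants to maximize total utility must ask for these values, and the agents may lie.

Deterministic strategyproof mechanisms have no bounded approximation ratio here, even for non-negative values [6]. *Non-obvious manipulability* [11] asks for less: a lie should improve neither an agent's best case nor her worst case.

Fomenko and Varricchio [7] showed that every optimal mechanism is NOM when $\mathcal P,\mathcal W\in\{\mathbb R,\mathbb R_0^+\}$, leaving open one case with a single activity. They also showed that making just one of the two sets binary can rule out optimal NOM mechanisms. For two binary sets they conjectured that such a mechanism exists. We ask which property of the pair $(\mathcal P,\mathcal W)$, called the *domain*, decides the matter.

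**Our Contribution.** Throughout, both sets contain $0$. A domain is *non-negative* if both sets lie in $\mathbb R_0^+$. We call a domain

- *trivial* if it is non-negative and $\mathcal P=\{0\}$ or $\mathcal W=\{0\}$;
- *unbounded* if each of the two sets is unbounded above and is either non-negative or unbounded below;
- *exceptional* if, for some $\beta>0$, we have $\mathcal W=\{0,\beta\}$ and $\mathcal P$ is $\{0,\beta\}$, $\{0,2\beta\}$ or $\{0,\beta,2\beta\}$.

**Theorem 1.** *Let $(\mathcal P,\mathcal W)$ be a non-negative domain with $0\in\mathcal P\cap\mathcal W$. Let $n$ and $m$ be the numbers of agents and activities.*

*(a) If the domain is trivial or unbounded, every optimal mechanism is NOM, for all $n$ and $m$.*

*(b) If it is exceptional, an optimal NOM mechanism exists for all $n$ and $m$, but for $n=m=2$ some optimal mechanism is not NOM.*

*(c) Otherwise, there is an $n$ for which no optimal mechanism with $m=2$ is NOM.*

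Part (b) contains the conjecture of [7]. We also strengthen the main theorem of [7] on its own domains. In every unbounded domain, optimality is needed only on a polynomially solvable class of instances, and a weak local condition suffices elsewhere (Theorem 2). This includes the open case $m=1$, $\mathcal P=\mathbb R$, $\mathcal W=\mathbb R_0^+$.

Our constructions turn any deterministic algorithm for a trivial, unbounded or exceptional domain into a NOM mechanism with at least the same welfare (Theorem 6). Table 1 summarizes the consequences.

| Non-negative domain | Optimal mechanisms that are NOM | Polynomial-time NOM ratio |
|---|---|---|
| trivial | all | $1$ |
| unbounded | all (Thm. 2) | $4-2\sqrt2$ (Thm. 7) |
| exceptional | some (Thm. 5), not all (Ex. 1) | $4-2\sqrt2$ (Thm. 7) |
| any other | none, for $m=2$ and some $n$ (Thms. 3, 4) | not studied |

*Table 1: Results for non-negative sets containing $0$.*

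**Related Work.** Bilò et al. [2] introduced the AS-GASP. They proved that welfare maximization is NP-hard for $m\geq3$, even with binary values, and gave a $(2-1/m)$-approximation for non-negative values. That algorithm was shown to be NOM for $\mathcal P=\mathcal W=\mathbb R_0^+$ in [7], which is the closest work to ours. From [7] we borrow two ideas: forcing an outcome through large declarations (Lemma 1), and lying so as to force the grand coalition (Theorem 3(a)).

For hedonic games, which have no activities, NOM is studied in [4, 5]. In particular, Ferraioli et al. [4] examine how it depends on the permitted scores. With non-negative scores the additively separable hedonic problem is solved by the grand coalition, so the distinctions in Theorem 1 arise from the activities.

Psomas and Verma [10] gave a black-box conversion of algorithms into NOM mechanisms in fair division. Reserving special profiles to realize best and worst cases is also the idea behind the "golden tickets" and "wooden spoons" of Archbold et al. [1]. Our traps follow this approach, but they must preserve exact optimality using at most three values. The constant $4-2\sqrt2$ comes from the multiway uncut algorithm of Langberg, Rabani and Swamy [9], and the rounding we use is due to Kleinberg and Tardos [8].

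## 2 Preliminaries

We write $[E]$ for $1$ if the statement $E$ holds and $0$ otherwise.

### 2.1 The AS-GASP

There are a set $\mathcal N$ of $n\ge2$ agents and a set $A$ of $m\ge1$ activities. The valuation of agent $i$ consists of preferences $p_i:A\to\mathcal P$ and weights $w_i:\mathcal N\setminus\{i\}\to\mathcal W$.

An *assignment* $\mathbf z$ gives each agent some $z_i\in A\cup\{a_\emptyset\}$, where $a_\emptyset$ is the *void activity* and $p_i(a_\emptyset)=0$. The *companions* of $i$ are the agents $j\ne i$ with $z_j=z_i\in A$. An agent with no companions is *alone*. If $C$ is her set of companions, her utility is
$$u_i(\mathbf z)=p_i(z_i)+\sum_{j\in C}w_i(j).$$
The *social welfare* $\mathsf{SW}(\mathbf z)$ is the sum of the utilities, and $\mathsf{opt}$ is its maximum. A *top activity* of $i$ is a maximizer of $p_i$ over $A$.

### 2.2 Mechanism Design Framework

Each agent has a true valuation $v_i$ and submits a declaration $d_i$, both from the domain. A *mechanism* $\mathcal M$ deterministically maps each profile $\mathbf d$ of declarations to an assignment. Welfare is computed from the declarations, and $u_i$ from $v_i$. The mechanism has *ratio* $\rho$ if $\mathsf{opt}\le\rho\cdot\mathsf{SW}(\mathcal M(\mathbf d))$ on every profile. It is *optimal* if it has ratio $1$.

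**Definition 1** ([11]). $\mathcal M$ is *NOM* if, for all $i$, $v_i$ and $d_i$,

1. $\sup_{\mathbf d_{-i}}u_i(\mathcal M(v_i,\mathbf d_{-i}))\ge\sup_{\mathbf d_{-i}}u_i(\mathcal M(d_i,\mathbf d_{-i}))$, and
2. $\inf_{\mathbf d_{-i}}u_i(\mathcal M(v_i,\mathbf d_{-i}))\ge\inf_{\mathbf d_{-i}}u_i(\mathcal M(d_i,\mathbf d_{-i}))$.

We prove Condition 1 by finding a profile where a truthful $i$ obtains $\max_{\mathbf z}u_i(\mathbf z)$. We prove Condition 2 by fixing any output under $v_i$ and any $d_i$, and finding an output under $d_i$ that is no better for $i$.

**Useful Notation.** When we construct a declaration, all unspecified values are $0$. A profile is a *star* centered at $i$ if $w_j(k)=0$ whenever $i\notin\{j,k\}$. In a star,
$$\mathsf{SW}(\mathbf z)=p_i(z_i)+\sum_{j\ne i}t_j(\mathbf z),\qquad t_j(\mathbf z)=p_j(z_j)+\big(w_i(j)+w_j(i)\big)[z_j=z_i\in A].\tag{1}$$
When $m=2$, we write $A=\{a,b\}$ and list preferences as $(p(a),p(b))$. When also $n=2$, we write a declaration as $((p(a),p(b)),w)$, where $w$ is the weight for the other agent.

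## 3 Optimality and NOM

We treat unbounded domains first, then the obstructions caused by non-negative weights, and finally binary weights. Section 3.5 assembles Theorem 1.

### 3.1 Outcomes That Can Be Forced for a Fixed $d_i$

**Lemma 1.** *Let the domain be unbounded and fix $d_i$. For each property below, there is a $\mathbf d_{-i}$ such that $\mathbf d$ is a star and every optimum has that property.*

*(a) Agent $i$ is on a prescribed $a\in A$ with a prescribed non-empty set $C$ of companions. Here we assume that $m\ge2$ or that the domain has negative values.*

*(b) Agent $i$ is alone. Here we assume that $\mathcal P$ has negative values.*

*(c) Agent $i$ is alone and outside a prescribed $B\subseteq A$ with $|B|\le n-1$. Here we assume that $\mathcal W$ has negative values.*

*Proof.* Let $L$ exceed the difference between any two declared utilities of $i$. Every non-zero value declared by the others will have absolute value at least $L$. Suppose some assignment realizes all their positive values and none of their negative values. Then every optimum does so, because any failure costs them at least $L$ and gains $i$ less than $L$. In each construction below, such an assignment exists, and every such assignment has the required property.

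(a) Each member of $C$ declares a positive preference for $a$ and a positive weight for $i$. Each remaining agent declares a negative weight for $i$, if the domain allows it. Failing that, she declares a negative preference for $a$, if allowed. Otherwise she declares a positive preference for a fixed $b\ne a$.

(b) Every other agent declares a negative preference for every activity.

(c) Every other agent declares a negative weight for $i$. For each $b\in B$, a distinct agent declares a positive preference for $b$. ∎

### 3.2 Optimality and NOM for Unbounded Domains

A *lone move* either sends one agent who is alone to an element of $A\cup\{a_\emptyset\}$, or sends two agents who are alone to a common activity in $A$. An assignment is *settled* if no lone move strictly increases its welfare. Every optimum is settled.

**Theorem 2.** *In an unbounded domain, a mechanism is NOM if it is optimal on stars and all its outputs are settled. In particular, every optimal mechanism is NOM, for all $n$ and $m$.*

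*Proof.* Fix $i$ with $v_i=(p,w)$.

*Condition 1.* If the others declare only zeros, the profile is a star whose welfare is $u_i$. The mechanism therefore maximizes $u_i$.

*Condition 2.* Let $\mathbf z$ be an output under $v_i$, let $u=u_i(\mathbf z)$, and fix $d_i$.

Suppose first that $m=1$ and the domain is non-negative. An unrealized positive value of $i$ could be realized, at no loss, by moving one or two agents out of the void activity. Since $\mathbf z$ is settled, $u$ is the largest possible utility, and we are done. We exclude this case from now on.

If $i$ has companions in $\mathbf z$, Lemma 1(a) reproduces her activity and companions under $d_i$. So assume she is alone. There are three cases.

- *$\mathcal W$ has negative values.* Since $\mathbf z$ is settled, $u\ge0$ and every activity in $B=\{b:p(b)>u\}$ is occupied by another agent. Hence $|B|\le n-1$, and Lemma 1(c) forces utility at most $u$.
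- *Only $\mathcal P$ has negative values.* Moving $i$ to any $b\in A\cup\{a_\emptyset\}$ changes welfare by at least $p(b)-u$. So $u\ge p(b)$ for all such $b$, and Lemma 1(b) forces utility at most $u$.
- *The domain is non-negative.* Pick $j\ne i$. Let $a=z_j$ if $z_j\in A$, and let $a\in A$ be arbitrary otherwise. A lone move brings $i$ and $j$ together on $a$ and changes welfare by at least $p(a)+w(j)-u$. Thus $u\ge p(a)+w(j)$, and Lemma 1(a) applies with $C=\{j\}$. ∎

### 3.3 Optimality and NOM for Non-negative Weights

In the next two situations, an agent improves her worst case by overstating her weights.

**Theorem 3.** *Let the domain be non-negative and not trivial. Under either assumption below, there is an $n$ for which no optimal mechanism with $m=2$ is NOM.*

*(a) Some $y\in\mathcal W$ exceeds every element of $\mathcal P$.*

*(b) $\mathcal W$ is bounded and contains values $0<x<y$ with $y\le\sup\mathcal P$.*

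*Proof.* (a) Choose a positive $\pi\in\mathcal P$ and an integer $t\ge2$ with $t\pi>y$. The agents are $i$ and two groups $C,D$ of size $t$. The only non-zero true value of $i$ is a weight $y$ for one $j\in D$.

Let $i$ be truthful. Let each member of $C$ declare $(\pi,0)$ and weight $y$ for the other members of $C\cup\{i\}$. Let each member of $D$ declare $(0,\pi)$ and weight $y$ for the other members of $D$. Placing $C\cup\{i\}$ on $a$ and $D$ on $b$ realizes every positive value except $w_i(j)=y$.

Now consider an assignment in which $j$ is a companion of $i$. If everyone shares one activity, it loses $t\pi>y$. Otherwise it breaks up $C\cup\{i\}$ or $D$ and loses at least $2y$. So every optimum gives $i$ utility $0$.

Suppose instead that $i$ declares zero preferences and weight $y$ for everyone. Move all agents to her activity, or to $a$ if hers is void. No realized weight is lost, and each new companion adds $y$ while losing less than $y$. Thus every optimum places everyone together, and the lie guarantees utility $y$.

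(b) Put $\alpha=\sup\mathcal P\le\infty$, $\beta=\sup\mathcal W$ and $\mu=\min\{\alpha,\beta+y\}/y\ge1$. Since $x<y$, we have $\min\{\alpha,\beta+x\}/x>\mu$. So there are $\pi\in\mathcal P$ and $\gamma\in\mathcal W$ with
$$\lambda:=\min\{\pi,\gamma+x\}/x>\mu.$$
In particular $\pi>x$. Choose positive integers $r,c$ with
$$\frac r{1+\lambda}<c<\frac r{1+\mu},$$
and let $n=r+1$. Agent $i$ has zero preferences and true weight $x$ for everyone.

Let $i$ be truthful. Let $c$ agents declare $(\pi,0)$ and weight $\gamma$ for $i$, and let the other $r-c$ declare $(0,\pi)$. By (1), the best assignment with $z_i=a$ exceeds the best one with $z_i=b$ by
$$c\min\{\pi,\gamma+x\}-(r-c)x=x\big((1+\lambda)c-r\big)>0.$$
So no optimum has $z_i=b$. If $z_i=a$ in an optimum, none of the last $r-c$ agents joins $i$, because $\pi>x$. Hence $i$ obtains at most $cx$.

Suppose instead that $i$ declares weight $y$ for everyone. In any optimum nobody is void, since otherwise $i$ could be given a new companion at no loss. Let $k$ be her number of companions. Moving only $i$ to the other activity does not help, so $y(r-k)\le(\beta+y)k$. If $\alpha<\infty$, moving her together with her companions shows that $y(r-k)\le\alpha k$. Hence $r-k\le\mu k$, so $k\ge r/(1+\mu)>c$. The lie guarantees at least $(c+1)x$. ∎

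### 3.4 Optimality and NOM for Binary Weights

Scaling all values by a positive constant changes nothing, so we take $\mathcal W=\{0,1\}$.

**Theorem 4.** *Let $\mathcal W=\{0,1\}$ and $0\in\mathcal P\subseteq\mathbb R_0^+$, with $\mathcal P\not\subseteq\{0,1,2\}$. There is an $n$ for which no optimal mechanism with $m=2$ is NOM.*

*Proof.* By Theorem 3(a), we may assume that $\mathcal P$ has an element that is at least $1$.

*Case 1: some $\delta\in\mathcal P$ exceeds $2$.* Let $r=\lceil\delta\rceil-1$, so that $r<\delta<2r$, and let $n=r+1$. Agent $i$ has preferences $(\delta,0)$ and weight $1$ for everyone. Let the others declare $(0,\delta)$ and weight $1$ for $i$. Placing everyone on $b$ yields $r\delta+2r$, whereas by (1) any assignment with $z_i=a$ yields at most $r\delta+\delta$. So a truthful $i$ obtains at most $r$.

If she declares zero weights instead, moving her to $a$ gains $\delta$ and loses at most $r$. Every optimum then places her on $a$, which guarantees $\delta>r$.

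*Case 2: some $\pi,\pi'\in\mathcal P$ satisfy $1<\pi'-\pi<2$.* Take two agents with valuations $((\pi',\pi),1)$ and $((\pi,\pi'),1)$. Since $\pi+\pi'+2>2\pi'$, the mechanism puts them together, and one of them obtains $\pi+1<\pi'$. If that agent declares weight $0$, every optimum puts her on her top activity, because $\pi'-\pi>1$. This guarantees $\pi'$.

*Case 3: neither case applies.* Then $\mathcal P\subseteq[0,1]\cup\{2\}$, and $\mathcal P$ contains some $y\in(0,1)$. Since $1<2-y<2$, we have $2\notin\mathcal P$, so $\max\mathcal P=1$. Let $n=2$ and suppose $\mathcal M$ is optimal and NOM. For $t\in\{0,1\}$ put $d_1^t=((1,0),t)$ and $d_2^t=((0,1),t)$.

If agent 1 truthfully declares $((y,0),0)$ against $d_2^1$, the unique optimum is $(b,b)$ and she obtains $0$. By Condition 2, for each $t$ there must be a $d_2$ such that $\mathcal M(d_1^t,d_2)$ keeps her off $a$.

In that outcome she is not alone, since moving her to $a$ would then help. So the outcome is $(b,b)$. Moving both agents to $a$ does not help, so $d_2=d_2^{t'}$ for some $t'$. Moving only agent 1 does not help, so $t+t'\ge1$. Consequently
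$$\mathcal M(d_1^0,d_2^1)=(b,b),\qquad (b,b)\in\{\mathcal M(d_1^1,d_2^0),\ \mathcal M(d_1^1,d_2^1)\}.$$
The same argument for agent 2 gives
$$\mathcal M(d_1^1,d_2^0)=(a,a),\qquad (a,a)\in\{\mathcal M(d_1^0,d_2^1),\ \mathcal M(d_1^1,d_2^1)\}.$$
Thus $\mathcal M(d_1^1,d_2^1)$ equals both $(b,b)$ and $(a,a)$, a contradiction. ∎

For the rest of this subsection the domain is exceptional, and $\alpha=\max\mathcal P\in\{1,2\}$. Tie-breaking now matters, as was shown for $\alpha=1$ in [7].

**Example 1.** Let $n=m=2$.

For $\alpha=1$, an optimal mechanism may put agent 1 on $a$ whenever she declares $((1,0),1)$, since moving her and any companion there gains $1$ and loses at most $1$. It may also return $(b,b)$ on the declarations $((1,0),0)$ and $((0,1),1)$. With true valuation $((1,0),0)$, she then raises her worst case from $0$ to $1$ by declaring weight $1$.

For $\alpha=2$, an optimal mechanism may return $(b,b)$ on the declarations $((2,0),1)$ and $((0,2),1)$. A truthful agent 1 then obtains $1$, whereas declaring weight $0$ guarantees her $2$.

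We now construct a tie-breaking rule that works. Given an agent $i$, a declaration $(p,w)$ of hers, and an assignment with no void agent, we use this notation:

- $a$ is her activity and $C$ is her set of companions;
- $D_b$ is the set of agents on activity $b\ne a$;
- $F=\{j:w(j)=1\}$ and $T=|C|+(\alpha-1)|F\cap C|$.

**Definition 2.** Let $\mathbf x$ be an assignment with no void agent in which $i$ has a companion. The *trap* for $(i,\mathbf x)$ is the profile $\mathbf d_{-i}$ in which each $j\ne i$ declares preference $\alpha$ for $x_j$, and weight $1$ for $i$ if $x_j=x_i$. The assignment $\mathbf x$ is *admissible* for $d_i=(p,w)$ if

- **(A1)** $|F\cap D_b|+\alpha[p(b)>p(a)]\le T$ for every $b\in A\setminus\{a\}$, and
- **(A2)** $|C|=1$ implies $\max p-p(a)<\alpha$.

For a fixed $i$, the trap determines $\mathbf x$. The next lemma shows that the admissible assignments of all agents can be used simultaneously without losing optimality.

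**Lemma 2.** *Let $\mathbf d_{-i}$ be the trap for $(i,\mathbf x)$, with $\mathbf x$ admissible for $d_i$. Then $\mathbf x$ is optimal. If, for some $\ell\neq i$, $\mathbf d_{-\ell}$ is also the trap for $(\ell,\mathbf x')$ with $\mathbf x'$ admissible for $d_\ell$, then $\mathbf x'=\mathbf x$.*

*Proof.* We compare any assignment $\mathbf z$ with $\mathbf x$ using (1). We have $t_j(\mathbf x)=\alpha+1+w(j)$ for $j\in C$ and $t_j(\mathbf x)=\alpha$ for the other $j$. If $z_i\in\{a,a_\emptyset\}$, no term of (1) is larger in $\mathbf z$ than in $\mathbf x$.

Let $z_i=b\in A\setminus\{a\}$. For $j\notin C$ we have $t_j(\mathbf z)\le\alpha+[j\in F\cap D_b]$. For $j\in C$ we have $t_j(\mathbf z)\le\max\{\alpha,1+w(j)\}$, which is a loss of at least $\min\{\alpha,1+w(j)\}=1+(\alpha-1)w(j)$. By (A1),
$$\mathsf{SW}(\mathbf z)-\mathsf{SW}(\mathbf x)\le p(b)-p(a)+|F\cap D_b|-T\le0.$$

In the second claim, every agent belongs to one of the two traps. So every agent values one activity at $\alpha$ and the rest at $0$. Because $\mathbf d_{-\ell}$ is a trap for $\ell$, only $\ell$ can have a positive weight for $i$. Hence $C=\{\ell\}$, and (A2) makes $x_i$ the top activity of $i$. Thus $\mathbf x$ gives every agent her unique top activity. By symmetry, so does $\mathbf x'$. ∎

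Let $\Phi(\mathbf z)=\big(\mathsf{SW}(\mathbf z),\sum_jp_j(z_j)\big)$, ordered lexicographically.

**Mechanism 1.** The mechanism uses an arbitrary deterministic assignment algorithm $\mathcal A$. Choices left open below are made by any fixed rule.

1. If some $\mathbf d_{-i}$ is the trap for $(i,\mathbf x)$ and $\mathbf x$ is admissible for $d_i$, return $\mathbf x$.
2. Otherwise, if $\mathbf d$ is a star, return an assignment maximizing $\Phi$ among those with no void agent.
3. Otherwise, start from $\mathcal A(\mathbf d)$ and move all void agents to an activity. As long as it increases $\Phi$, move either one agent, or all agents of one activity, to another activity. Return the result.

Step 1 is well defined and optimal by Lemma 2. Since values are non-negative, leaving the void activity never reduces welfare. So Step 2 is optimal too, and the output always has at least the welfare of $\mathcal A(\mathbf d)$.

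**Lemma 3.** *In every output of Mechanism 1, for every agent $i$ with declaration $(p,w)$ and every $b\in A\setminus\{a\}$,*
$$|F\cap D_b|+p(b)-p(a)\le T.\tag{2}$$
*Suppose also that $p(b)>p(a)$, and that $p(b)-p(a)<\alpha$ or $|C|\le1$. Then*
$$|F\cap D_b|+p(b)-p(a)<|C|+|F\cap C|.\tag{3}$$

*Proof.* Let $Q$ be the common left-hand side. Moving $i$ to $b$ changes welfare by at least $Q-|C|-|F\cap C|$. Moving $C\cup\{i\}$ to $b$ changes it by at least $Q-\alpha|C|$. Neither move increases the welfare of an output. The first gives (2) for $\alpha=2$, and the second gives it for $\alpha=1$.

For (3), suppose the output comes from Step 2 or 3. Moving $i$ to $b$ increases the second coordinate of $\Phi$, so it must strictly decrease welfare, which gives (3). If Step 1 applies for another agent, $i$ is on a top activity and there is nothing to prove. If Step 1 applies for $i$, then $C\ne\emptyset$, and (A2) shows that $p(b)-p(a)<\alpha$ under either hypothesis. Now (A1) gives $Q<T\le|C|+|F\cap C|$. ∎

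Next we bound what a truthful agent receives. Fix $i$ with $v_i=(p,w)$. Let $G=\mathcal N\setminus(F\cup\{i\})$ and $g=|G|$, and put
$$h(b)=p(b)-\min p,\qquad B=\{b\in A:h(b)>0\},\qquad s=|B|\le m-1.$$
The *surplus* of $i$ is her true utility minus $\min p$. In every output it is a non-negative integer.

**Lemma 4.** *If $i$ is truthful and Mechanism 1 gives her surplus $\sigma$, then*
$$|F|-\sigma\le(m-1)(g+\alpha\sigma)-\alpha s.\tag{4}$$
*If she has at most one companion, then also $\sigma\ge\max h$.*

*Proof.* Put $k=|F\cap C|$ and $e=h(a)$. Then $\sigma=k+e$, $T\le g+\alpha k$, and $|F|-k=\sum_{b\ne a}|F\cap D_b|$.

Suppose $e=0$. We claim that $|F\cap D_b|\le g+\alpha\sigma-\alpha[b\in B]$ for all $b\ne a$. This follows from (2) when $h(b)\in\{0,\alpha\}$. In the remaining case $\alpha=2$ and $h(b)=1$, and it follows from (3) and integrality. Since $a\notin B$, summing over $b\neq a$ gives (4).

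Suppose $e\ge1$. By (2), $|F\cap D_b|\le g+\alpha\sigma-(\alpha-1)e-h(b)$. Summing over $b\ne a$ and subtracting $e=h(a)$ gives
$$|F|-\sigma\le(m-1)(g+\alpha\sigma)-(\alpha-1)(m-1)e-\sum_{b\in A}h(b).$$
Both $(m-1)e$ and $\sum_bh(b)$ are at least $s$, so (4) follows.

Finally let $|C|\le1$. If $a$ is a top activity, then $\sigma\ge e=\max h$. Otherwise, (3) for a top activity gives $\max h-e<1+k$, and so $\max h\le\sigma$. ∎

Inequality (4) provides enough room on the other activities to build a trap against any declaration.

**Theorem 5.** *In an exceptional domain, Mechanism 1 is NOM for all $n$, $m$ and $\mathcal A$. If $\mathcal A$ is optimal, so is Mechanism 1.*

*Proof.* The claim about optimality was shown above. For $m=1$ the output is constant, so let $m\ge2$.

*Condition 1.* Let $\mathbf x$ put everyone on a true top activity of $i$. This assignment maximizes $u_i$ and is admissible for $v_i$, so it is returned on its trap.

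*Condition 2.* Fix an output $\mathbf z$ under $v_i$ with surplus $\sigma$. Fix a declaration $d_i=(p',w')$ and let $F'=\{j:w'(j)=1\}$. We find an output under $d_i$ with surplus at most $\sigma$.

Let $a'$ maximize $p'$ over $A\setminus B$. Then $h(a')=0$, and $p'(b)>p'(a')$ is possible only for $b\in B$. Put $c=\min\{g+\sigma,n-1\}$. We have $c\ge1$, since $g=\sigma=0$ would make (4) read $n-1\le-\alpha s$.

*Case 1: $c\ge2$ or $s=0$.* Choose $K\subseteq F$ of size $\min\{\sigma,|F|\}$ with as many members of $F'$ as possible. Let $C'=G\cup K$, so that $|C'|=c$, and let $T'=c+(\alpha-1)|F'\cap C'|$. Give each $b\ne a'$ the capacity $T'-\alpha[b\in B]$. By the case assumption these integers are non-negative. Their sum is $(m-1)T'-\alpha s$.

We claim that this sum is at least $|F'\setminus C'|$. This is clear if $F'\subseteq C'$. Otherwise $F\setminus K$ contains a member of $F'$. The choice of $K$ then gives $|K|=\sigma$ and $K\subseteq F'$, so $T'\ge g+\alpha\sigma$. By (4),
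$$|F'\setminus C'|\le|F|-\sigma\le(m-1)T'-\alpha s.$$

Build $\mathbf x$ as follows. Put $C'\cup\{i\}$ on $a'$. Distribute $F'\setminus C'$ over the other activities within their capacities. Put all remaining agents on any activity other than $a'$.

The capacities ensure (A1) for $d_i$. If $c=1$, then $s=0$ and $a'$ maximizes $p'$ over $A$, so (A2) holds too. Hence the mechanism returns $\mathbf x$ on its trap, and the surplus is $|K|\le\sigma$.

*Case 2: $c=1$ and $s\ge1$.* In $\mathbf z$, agent $i$ has at most $\min\{g+\sigma,n-1\}=1$ companion. Lemma 4 gives $\sigma\ge\max h\ge1$. Since $c=1$, either $n=2$, or $g=0$ and $\sigma=1$. In both situations
$$n-2\le\alpha(m-1-s),$$
trivially in the first and by (4) in the second.

Choose $j^*\ne i$, taking $j^*\in F'$ if $F'\ne\emptyset$. Let $\mathbf x$ put $i$ and $j^*$ on $a'$. Let it put the other $n-2$ agents on $A\setminus(B\cup\{a'\})$, at most $\alpha$ per activity. Set $\delta=\max p'-p'(a')$.

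*Case 2a: $\delta=0$, or $\delta<\alpha$ and $F'\ne\emptyset$.* Condition (A2) holds. If $F'=\emptyset$, then $\delta=0$ and the left side of (A1) is always $0$. If $F'\ne\emptyset$, the right side of (A1) is $\alpha$. Its left side is at most $\alpha$, because the indicator vanishes for $b\notin B$ and the activity is empty for $b\in B$. So $\mathbf x$ is returned on its trap, and the surplus is at most $1\le\sigma$.

*Case 2b: $\delta>0$, and $F'=\emptyset$ or $\delta=\alpha$.* All maximizers of $p'$ now lie in $B$. Let each $j\ne i$ declare preference $\alpha$ for $x_j$ and zero weights. By (1), an assignment that puts $i$ on $b\in A\cup\{a_\emptyset\}$ has welfare at most
$$\alpha(n-1)+p'(b)+|\{j\in F':x_j=b\}|\ \le\ \alpha(n-1)+\max p'.$$
The last inequality is immediate if $F'=\emptyset$ or $b\in B\cup\{a_\emptyset\}$. Otherwise $\delta=\alpha$, so $p'(b)=0$ and $\max p'=\alpha$, while at most $\alpha$ agents $j\neq i$ have $x_j=b$.

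It follows that giving everyone a declared top activity is optimal. This also maximizes the second coordinate of $\Phi$, so any output of Step 2 gives everyone a declared top activity.

Step 1 cannot apply for $i$, since nobody has a positive weight for her. If it applies for some $\ell\ne i$, then $i$ is the only companion of $\ell$, and by (A2) everyone again receives a declared top activity.

In either event $i$ is in $B$ and all others are outside $B$. So she is alone, and her surplus is at most $\max h\le\sigma$. ∎

### 3.5 The Classification

*Proof of Theorem 1.* (a) If $\mathcal W=\{0\}$, every optimum gives each agent her largest preference value. If $\mathcal P=\{0\}$, every optimum realizes all positive weights. In both cases a truthful agent always obtains her largest possible utility. Unbounded domains are covered by Theorem 2.

(b) This is Theorem 5 together with Example 1.

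(c) If some weight exceeds every element of $\mathcal P$, apply Theorem 3(a). Otherwise every weight is at most $\sup\mathcal P$. Then $\mathcal W$ is bounded, since the two sets are not both unbounded. If $\mathcal W$ has two positive elements, apply Theorem 3(b). Otherwise rescale to $\mathcal W=\{0,1\}$ and apply Theorem 4. ∎

## 4 Approximate Mechanisms

The positive results above need exact optimization only on stars, so they carry over to efficient algorithms. For running times, we assume that declared values are rationals written in binary.

### 4.1 Making Any Algorithm NOM

**Theorem 6.** *Let the domain be trivial, unbounded or exceptional. For every deterministic assignment algorithm $\mathcal A$, there is a NOM mechanism $\mathcal M$ with $\mathsf{SW}(\mathcal M(\mathbf d))\ge\mathsf{SW}(\mathcal A(\mathbf d))$ for all $\mathbf d$. It calls $\mathcal A$ at most once and otherwise runs in polynomial time. No other non-negative domain containing $0$ admits such a conversion for all $n$ and $m$.*

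*Proof.* In a trivial domain, return an optimum directly: top activities if $\mathcal W=\{0\}$, and the grand coalition if $\mathcal P=\{0\}$.

On a star centered at $i$, fixing $z_i$ makes the terms of (1) independent of each other. So we can maximize $\mathsf{SW}$, or $\Phi$, in polynomial time by trying every $z_i$ and optimizing each $z_j$ separately.

In an unbounded domain, return an optimum on stars. On other profiles, start from $\mathcal A(\mathbf d)$ and apply improving lone moves until none remains. Only agents who are alone ever move, so an agent with a companion never becomes alone. Hence at most $n$ moves give a mover a companion. Every other move strictly increases the mover's preference value, which happens at most $m$ times per agent. The process thus stops after at most $n(m+1)$ moves, and Theorem 2 applies.

In an exceptional domain, use Mechanism 1. Traps can be recognized by inspection. After scaling, $\Phi$ takes values in $\{0,\dots,n(n+1)\}\times\{0,\dots,2n\}$, so Step 3 makes $O(n^3)$ moves.

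In any other non-negative domain, converting an optimal algorithm would contradict Theorem 1(c). ∎

### 4.2 Non-negative Preferences and Weights

With non-negative values, welfare maximization is a multiway uncut problem whose terminals are the activities. The ratio below is the one obtained for that problem in [9]. We include a proof because Theorem 6 needs a deterministic algorithm.

**Theorem 7.** *Every non-negative domain that is trivial, unbounded or exceptional has a deterministic polynomial-time NOM mechanism with ratio $4-2\sqrt2$. This includes $\mathcal P=\mathcal W=\mathbb R_0^+$ and $\mathcal P=\mathcal W=\{0,1\}$.*

*Proof.* By Theorem 6, an algorithm with this ratio suffices. Put $\hat w_{ij}=w_i(j)+w_j(i)$ and $W=\sum_{i<j}\hat w_{ij}$. Over all $x\ge0$ with $\sum_ax_{ia}=1$ for each $i$, maximize
$$\sum_{i,a}p_i(a)x_{ia}+\sum_{i<j}\hat w_{ij}y_{ij},\qquad y_{ij}=\sum_a\min\{x_{ia},x_{ja}\}.$$
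This can be written as a linear program, and its value $Z$ is at least $\mathsf{opt}$. Fix an optimal $x$.

Define the potential $\Psi$ of a partial assignment as the sum of three quantities:

- the welfare among the assigned agents;
- $\sum_ap_i(a)x_{ia}$ for each unassigned $i$;
- $\hat w_{ij}\,y_{ij}/(2-y_{ij})$ for each pair of unassigned agents.

In a round of the rounding of [8], we draw $a\in A$ and $\theta\in(0,1]$ uniformly, and assign to $a$ every unassigned $i$ with $x_{ia}\ge\theta$. An unassigned $i$ goes to $a$ with probability $x_{ia}/m$, so her preference term is unchanged in expectation. For an unassigned pair, both are assigned with probability $y_{ij}/m$, and at least one with probability $(2-y_{ij})/m$. So their term is also unchanged in expectation. No other term decreases.

A round that assigns nobody leaves $\Psi$ unchanged. Hence some round assigns an agent without decreasing $\Psi$. We find it among the at most $nm$ choices of $(a,\theta)$ with $\theta=x_{ia}>0$ for some $i$. After at most $n$ such rounds we have a complete assignment $\mathbf z^1$, whose welfare is at least the initial value of $\Psi$.

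For $y\in[0,1]$,
$$y-\frac y{2-y}=3-(2-y)-\frac2{2-y}\le3-2\sqrt2.$$
Therefore $\mathsf{SW}(\mathbf z^1)\ge Z-(3-2\sqrt2)W$. An assignment $\mathbf z^2$ that puts everyone on one activity has welfare at least $W$. It follows that
$$\mathsf{opt}\le\mathsf{SW}(\mathbf z^1)+(3-2\sqrt2)\,\mathsf{SW}(\mathbf z^2),$$
so the better of the two assignments has ratio $4-2\sqrt2$. ∎

## 5 Future Work

We treated negative values only in unbounded domains, and a classification of all domains with negative values remains open. The results of [4] for hedonic games suggest that it will have more cases.

Theorem 1(c) gives one size at which optimality and NOM conflict. It does not determine all such pairs $(n,m)$, nor the best ratio that NOM mechanisms can achieve in those domains.
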